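\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{\bf A Short Proof of Asymptotic Normality in Regularized Fingerprinting with Linear Shrinkage Weight Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals in climate change detection and attribution rest on the asymptotic normality of a total least squares estimator whose weight matrix is estimated from control runs. For linear shrinkage weights, this is the main theorem of Li and Li (2025), who deduce it from an earlier limit theorem. We first give a short, self-contained proof of the full statement. Completing a square yields an exact formula for the estimation error, and the leading term of that formula is exactly Gaussian given a decorrelated version of the fingerprints. The proof needs no preliminary consistency result, Taylor expansion, eigenvector perturbation or central limit theorem. We then prove consistency of the accompanying variance estimator from one leave-one-out lemma, without the Mar\v{c}enko--Pastur equation.
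\end{abstract}

\section{Introduction}

Detection and attribution studies ask how much of an observed change in climate is explained by each of several external forcings. Optimal fingerprinting answers by regressing the observations on the simulated responses to those forcings (Allen and Tett, 1999). The simulated responses are noisy, so the regression coefficients, or scaling factors, are estimated by total least squares (TLS; Allen and Stott, 2003). The noise covariance is unknown and of high dimension. Since Ribes et al.\ (2009), a common choice of weight has been the inverse of a linearly shrunken sample covariance matrix.

This weight need not approach the true precision matrix when the number of control runs is comparable to the dimension. Li and Li (2025, Theorem~1) showed that the TLS estimator is nevertheless asymptotically normal, and they constructed a consistent estimator of its covariance. Their proof of normality rescales the fingerprints and invokes Theorem~2 of Li et al.\ (2023), so the substance of the argument lies in that paper, where it follows a separate consistency lemma.

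Limit theory for TLS goes back at least to Gleser (1981) and Fuller (1987), and Pe\v{s}ta (2013) treats dependent errors. The usual proof establishes consistency, linearizes an estimating equation, and applies a central limit theorem to the resulting sum of linear and quadratic terms. Tsaregorodtsev (2016), for example, combines consistency with Taylor's formula and Lyapunov's theorem. In recent work on fingerprinting, Qiu et al.\ (2026) prove consistency and then use a central limit theorem for mixing random fields. Li and Li (2026b) diagonalize the weighted noise covariance and expand the score, with the Hessian evaluated at an intermediate point. Li and Li (2026a) extend the normality result to polynomial shrinkage. Some of these results reach beyond the Gaussian model considered here. Within that model, one may ask: \emph{can the limit law be read off from the TLS criterion without any of these three steps?}

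In this paper we show that it can, and we make two contributions. First, we prove the theorem of Li and Li (2025) from one algebraic lemma and the mean and variance of a Gaussian quadratic form. The lemma gives existence, uniqueness and the linear approximation of the estimator together, which removes the consistency step and the expansion. Conditioning removes the central limit theorem. What remains is Chebyshev's inequality and standard facts on convergence in distribution. Second, we give an elementary proof that their covariance estimator is consistent. The proof of the theorem does not depend on this second part.

The devices we use have a history, and our contribution is the short argument obtained by combining them. The closed form of the TLS solution is classical (Golub and Van Loan, 1980; Gleser, 1981). Turning the minimization of a ratio into that of a difference is the method of Dinkelbach (1967). Removing from the covariates their correlation with the residual is standard in measurement error models (Fuller, 1987; Stefanski and Carroll, 1987), and conditioning on the result underlies the tests of Kleibergen (2002) and Moreira (2003). The closest relative of our argument is the analysis of limited information maximum likelihood with many instruments (Bekker, 1994; Hansen et al., 2008). There, too, decorrelated covariates appear, and the minimum of a ratio is compared with its value at the true parameter.

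Section~\ref{sec:method} sets up the model and states the results, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the Supplementary Materials, where Sections~\ref{sec:lemmas} and~\ref{sec:proofthm} contain the whole proof of the theorem.

\section{Methodology}\label{sec:method}

Let $X=(X_1,\dots,X_p)$ be a deterministic, unobserved $N\times p$ matrix of fingerprints, and let $\beta\in\mathbb{R}^p$ be the vector of scaling factors. The data are a response $Y$, ensemble means $\tX=(\tX_1,\dots,\tX_p)$, and control runs $Z_1,\dots,Z_m$. These vectors are mutually independent, with
\[
Y\sim\calN(X\beta,\Sigma),\qquad \tX_i\sim\calN(X_i,\Sigma/n_i),\qquad Z_j\sim\calN(0,\Sigma).
\]
Put $D=\operatorname{diag}(1/n_1,\dots,1/n_p)$. The quantities $p$, $\beta$ and $D$ stay fixed as $N$ and $m$ grow.

\subsection{Total Least Squares with Linear Shrinkage}

Fix $\lambda>0$, and define the sample covariance matrix and the weight matrix by
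\[
S=\frac1m\sum_{j=1}^m Z_jZ_j^T,\qquad W=(S+\lambda I_N)^{-1}.
\]
Thus $W$ is independent of $(Y,\tX)$, and its spectral norm satisfies $\|W\|_2\le1/\lambda$. The TLS estimator $\hat\beta$ minimizes over $b\in\mathbb{R}^p$ the criterion
\[
f(b)=\frac{(Y-\tX b)^TW(Y-\tX b)}{N\,q(b)},\qquad q(b)=1+b^TDb.
\]
If there is no unique minimizer, $\hat\beta$ may be given any value. Dependence on $\lambda$ is suppressed in the notation.

\subsection{Asymptotic Normality}

We work under the six assumptions of Li and Li (2025). Limits of random quantities are taken in probability, which includes the almost sure case, and the limiting values are nonrandom.

\begin{assumption}\label{a:1}
For large $N$, the eigenvalues of $\Sigma$ lie in a fixed interval $[\underline\alpha,\overline\alpha]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a:2}
$X^TX/N$ converges to a positive definite matrix.
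\end{assumption}
\begin{assumption}\label{a:3}
$X^TWX/N$ converges to a nonsingular matrix $\Delta_1$.
\end{assumption}
\begin{assumption}\label{a:4}
$X^TW\Sigma WX/N$ converges to a nonsingular matrix $\Delta_2$.
\end{assumption}
\begin{assumption}\label{a:5}
$\tr(W\Sigma)/N$ converges to a positive constant.
\end{assumption}
\begin{assumption}\label{a:6}
$\tr(W\Sigma W\Sigma)/N$ converges to a constant $K>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:1}--\ref{a:6} hold and that $N,m\to\infty$ with $N/m\to c>0$. Then $f$ has a unique minimizer with probability tending to one, and
\[
\sqrt N(\hat\beta-\beta)\toD\calN(0,\Xi),
\]
where
\[
\Xi=(1+\beta^TD\beta)\,\Delta_1^{-1}\Big\{\Delta_2+K(D^{-1}+\beta\beta^T)^{-1}\Big\}\Delta_1^{-1}.
\]
\end{theorem}

The proof explains each factor of $\Xi$. The residual $Y-\tX\beta$ has covariance $(1+\beta^TD\beta)\Sigma$. Once its correlation with this residual is removed, $\tX$ has noise covariance $(D^{-1}+\beta\beta^T)^{-1}\otimes\Sigma$. The estimation error is, to first order, $\Delta_1^{-1}$ times a weighted inner product of these two independent objects.

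\subsection{Estimation of the Asymptotic Covariance}

Let $c_N=N/m$. For $k=1,2$, let $Q_k=\tr(W^k)/N$ and $G_k=\tX^TW^k\tX/N$. The estimator of Li and Li (2025) can be written in terms of
\begin{align*}
\Theta_1&=\frac{1-\lambda Q_1}{1-c_N(1-\lambda Q_1)},\qquad \hat\kappa=1+c_N\Theta_1=\frac{1}{1-c_N(1-\lambda Q_1)},\\
\Theta_2&=\hat\kappa^2\big\{\Theta_1-\lambda\hat\kappa^2(Q_1-\lambda Q_2)\big\}.
\end{align*}
Set
\[
\hat\Delta_1=G_1-\Theta_1D,\qquad \hat\Delta_2=\hat\kappa^2(G_1-\lambda G_2)-\Theta_2D,\qquad \hat K=\Theta_2,
\]
and obtain $\hat\Xi$ by substituting $(\hat\beta,\hat\Delta_1,\hat\Delta_2,\hat K)$ in the formula for $\Xi$. The next result collects Propositions~2--4 and Lemma~1 of their paper.

\begin{proposition}\label{prop:var}
Under the conditions of Theorem~\ref{thm:main},
\begin{align}
\hat\Delta_1&=X^TWX/N+o_P(1),\label{eq:D1}\\
\hat\Delta_2&=X^TW\Sigma WX/N+o_P(1),\label{eq:D2}\\
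\hat K&=\tr(W\Sigma W\Sigma)/N+o_P(1).\label{eq:K}
\end{align}
Consequently, $\hat\Xi\toP\Xi$.
\end{proposition}

For fixed $\lambda$, the interval $\hat\beta_i\pm z_{1-\alpha/2}(\hat\Xi_{ii}/N)^{1/2}$, with $z_{1-\alpha/2}$ the standard normal quantile, therefore covers $\beta_i$ with probability tending to $1-\alpha$.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses neither Assumption~\ref{a:5}, nor the ratio $N/m$, nor the special form of $W$. It applies verbatim to any positive semidefinite weight that is independent of $(Y,\tX)$, is bounded in norm, and has the limits in Assumptions~\ref{a:3}, \ref{a:4} and~\ref{a:6}.

For such general weights, boundedness and Assumptions~\ref{a:1}--\ref{a:2} can be replaced by the single condition $\rho=\|\Sigma^{1/2}W\Sigma^{1/2}\|_2=o_P(\sqrt N)$. They serve only to make the conditional variance in \eqref{eq:moments} below $o_P(N^2)$ for $A=W$ and $A=W\Sigma W$. In the first case, Assumptions~\ref{a:4} and~\ref{a:6} already make it $O_P(N)$. In the second, $A\Sigma A\preceq\rho^2W\Sigma W$ makes it $O_P(\rho^2N)$.

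The order $\sqrt N$ in this condition is sharp. Take $p=1$, $\beta=0$, $D=1$, $\Sigma=I_N$, $X=(0,1,\dots,1)^T$ and $W=\operatorname{diag}(\sqrt N,1,\dots,1)$. All six assumptions hold, but the conditional variance in Step~2 of the proof tends to $2+\xi^2$, where $\xi\sim\calN(0,1)$ is the first entry of $\tX$. The limit law is then a non-Gaussian scale mixture of normals.

Like the original theorem, our results concern Gaussian errors, fixed $\lambda$, and convergence in distribution. We make no claim about convergence of moments or about a value of $\lambda$ selected from the data. Gaussianity is what turns zero correlation into independence in Step~1, so other error laws would need a further argument.

\section*{Supplementary Materials}
\appendix
\numberwithin{equation}{section}

\section{Proofs of the Main Text}

\subsection{Technical Lemmas}\label{sec:lemmas}

Write $r=Y-\tX\beta$ and $s=q(\beta)$, so that $f(\beta)=r^TWr/(Ns)$. Define
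\[
H=\frac1N\tX^TW\tX-f(\beta)D,\qquad g=\frac1N\tX^TWr+f(\beta)D\beta.
\]
The first lemma is purely algebraic.

\begin{lemma}\label{lem:square}
If $H$ is positive definite, then $f$ has a unique minimizer $\hat\beta$, and
\[
\hat\beta-\beta=(H+\delta D)^{-1}(g-\delta D\beta)\qquad\text{for some }\ 0\le\delta\le g^TH^{-1}g.
\]
\end{lemma}

\begin{proof}
Since $Y-\tX(\beta+h)=r-\tX h$ and $q(\beta+h)=s+2h^TD\beta+h^TDh$, multiplying out gives, for every $h\in\mathbb{R}^p$,
\begin{equation}\label{eq:identity}
q(\beta+h)\{f(\beta+h)-f(\beta)\}=h^THh-2h^Tg.
\end{equation}
Hence the nonempty set $\{b:f(b)\le f(\beta)\}$ is compact, and $f$ attains its minimum. Let $\delta=f(\beta)-\min f\ge0$. The right side of \eqref{eq:identity} is at least $-g^TH^{-1}g$, and $q\ge1$, so $\delta\le g^TH^{-1}g$. Adding $\delta q(\beta+h)$ to both sides of \eqref{eq:identity} gives
\[
q(\beta+h)\{f(\beta+h)-\min f\}=h^T(H+\delta D)h-2h^T(g-\delta D\beta)+\delta s.
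\]
The left side is nonnegative and vanishes exactly when $\beta+h$ minimizes $f$. The right side is a strictly convex quadratic, whose only minimizer is $h=(H+\delta D)^{-1}(g-\delta D\beta)$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $V$ be a Gaussian $N\times d$ matrix with mean $M$, whose columns satisfy $\cov(V_i,V_j)=\Gamma_{ij}\Sigma$ for a fixed $d\times d$ matrix $\Gamma$. Let $A$ be a symmetric random matrix independent of $V$. If $\|A\|_2$, $\|\Sigma\|_2$ and $\|M\|_2^2/N$ are bounded by a constant, then
\[
\frac1NV^TAV=\frac1NM^TAM+\frac1N\tr(A\Sigma)\,\Gamma+o_P(1).
\]
\end{lemma}

\begin{proof}
Fix $v\in\mathbb{R}^d$. Then $x=Vv\sim\calN(\mu,\gamma\Sigma)$, with $\mu=Mv$ and $\gamma=v^T\Gamma v$. The first two moments of a Gaussian quadratic form are
\begin{equation}\label{eq:moments}
\begin{aligned}
\mE(x^TAx\mid A)&=\mu^TA\mu+\gamma\tr(A\Sigma),\\
\var(x^TAx\mid A)&=4\gamma\,\mu^TA\Sigma A\mu+2\gamma^2\tr(A\Sigma A\Sigma).
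\end{aligned}
\end{equation}
The variance is $O(N)$, so Chebyshev's inequality proves the claim for the quadratic form in $v$. Taking $v=e_i$ and $v=e_i+e_j$, with $e_i$ the coordinate vectors, gives every entry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofthm}

\emph{Step 1: decorrelation.} The residual $r$ has mean zero and covariance $s\Sigma$, and $\cov(r,\tX_i)=-(D\beta)_i\Sigma$. Put
\[
U=\tX+r\beta^TD/s,\qquad\text{so that}\qquad g=U^TWr/N.
\]
Then $\cov(r,U_i)=0$ for every $i$. Since $r$ and $U$ are jointly Gaussian functions of $(Y,\tX)$, the three objects $r$, $U$ and $W$ are mutually independent. Moreover, $\mE U=X$ and $\cov(U_i,U_j)=\cov(U_i,\tX_j)=C_{ij}\Sigma$, where
\[
C=D-D\beta\beta^TD/s=(D^{-1}+\beta\beta^T)^{-1}.
\]

\emph{Step 2: the limit of $g$.} Given $(U,W)$, the vector $\sqrt Ng$ is linear in $r$. Its conditional law is therefore exactly $\calN(0,s\Omega_N)$, with $\Omega_N=U^TW\Sigma WU/N$. Lemma~\ref{lem:quad} with $V=U$ and $A=W\Sigma W$, together with Assumptions~\ref{a:4} and~\ref{a:6}, gives $\Omega_N\toP\Omega=\Delta_2+KC$. By bounded convergence, for every $t\in\mathbb{R}^p$,
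\[
\mE\exp(\mathrm{i}\sqrt N\,t^Tg)=\mE\exp(-s\,t^T\Omega_Nt/2)\longrightarrow\exp(-s\,t^T\Omega t/2).
\]
Thus $\sqrt Ng\toD\calN(0,s\Omega)$.

\emph{Step 3: the limit of $H$.} Let $\tau=\tr(W\Sigma)/N$. Lemma~\ref{lem:quad} with $A=W$, applied to $V=\tX$ and to $V=r$, gives
\begin{equation}\label{eq:G1}
\tX^TW\tX/N=X^TWX/N+\tau D+o_P(1),\qquad f(\beta)=\tau+o_P(1).
\end{equation}
The terms $\tau D$ cancel in $H$, so $H\toP\Delta_1$ by Assumption~\ref{a:3}. The matrix $\Delta_1$ is positive definite, being a nonsingular limit of positive semidefinite matrices.

\emph{Step 4: conclusion.} By Step~3, Lemma~\ref{lem:square} applies with probability tending to one. By Steps~2 and~3, $\delta\le g^TH^{-1}g=O_P(1/N)$. Slutsky's theorem now yields
\[
\sqrt N(\hat\beta-\beta)=(H+\delta D)^{-1}\big(\sqrt Ng-\sqrt N\delta D\beta\big)\toD\calN\big(0,\;s\Delta_1^{-1}\Omega\Delta_1^{-1}\big),
\]
and $s\Delta_1^{-1}\Omega\Delta_1^{-1}=\Xi$. \qed

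\subsection{Concentration of Traces}

The following lemma is needed only for Proposition~\ref{prop:var}. Relations of this kind are known (Chen et al., 2011; El Karoui and K\"osters, 2011), and they underlie the consistency of generalized cross-validation (Patil et al., 2021). Our proof is a second-moment argument in the style of the stability bounds for leave-one-out estimates (Bousquet and Elisseeff, 2002).

Let $\kappa=1+\tr(W\Sigma)/m=1+c_N\tau$, which lies between $1$ and a constant. Note that $WS=I_N-\lambda W$ and $WSW=W-\lambda W^2$.

\begin{lemma}\label{lem:loo}
Suppose that Assumption~\ref{a:1} holds and that $N/m\to c>0$.
\begin{itemize}
\item[(i)] The statistic $\hat\kappa$ is well defined, and $\hat\kappa=\kappa+o_P(1)$.
\item[(ii)] For deterministic positive semidefinite $N\times N$ matrices $B$ with $\tr B=O(1)$,
\[
\tr(BW\Sigma W)=\kappa^2\tr(BWSW)+o_P(1).
\]
\end{itemize}
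\end{lemma}

\begin{proof}
Define
\[
W_j=(S-Z_jZ_j^T/m+\lambda I_N)^{-1},\qquad k_j=1+Z_j^TW_jZ_j/m\ge1,\qquad y=W_1Z_1.
\]
The matrix $W_j$ is independent of $Z_j$, and $\|W_j\|_2\le1/\lambda$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
W_1-W=\frac{yy^T}{mk_1},\qquad WZ_j=\frac{W_jZ_j}{k_j}.
\end{equation}

We first show that deleting $Z_1$ has a negligible effect. For any $B$ as in (ii), \eqref{eq:moments} shows that, given $W_1$, the variable $y^TBy$ has mean $\tr(BW_1\Sigma W_1)=O(1)$ and variance at most twice the square of this mean. Hence $\mE(y^TBy)^2=O(1)$. This applies also to $B=I_N/m$, so in the Frobenius norm
\[
\|B^{1/2}(W-W_1)\|_F\le\|B^{1/2}y\|_2\,\|y\|_2/m=O_P(m^{-1/2}).
\]
The norms $\|B^{1/2}\|_F$, $\|B^{1/2}W\|_F$ and $\|B^{1/2}W_1\|_F$ are bounded. By the Cauchy--Schwarz inequality, replacing $W$ by $W_1$ therefore changes each of the bounded quantities
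\[
\tr(BW),\qquad \tr(BW^2)=\|B^{1/2}W\|_F^2,\qquad \tr(BW\Sigma W)=\|B^{1/2}W\Sigma^{1/2}\|_F^2
\]
by $o_P(1)$. The same holds for $\kappa$, by taking $B=\Sigma/m$. Lemma~\ref{lem:quad} with $V=Z_1$ and $A=W_1$ then gives
\[
k_1=1+\tr(W_1\Sigma)/m+o_P(1)=\kappa+o_P(1).
\]

(i) By \eqref{eq:SM}, $Z_j^TWZ_j/m=1-1/k_j$. Hence
\[
1-c_N(1-\lambda Q_1)=1-\frac{\tr(WS)}{m}=\frac1m\sum_{j=1}^m\frac1{k_j}>0.
\]
The left side is $1/\hat\kappa$. By symmetry in the $Z_j$ and bounded convergence,
\[
\mE|1/\hat\kappa-1/\kappa|\le\mE|1/k_1-1/\kappa|\longrightarrow0.
\]
Since $\kappa$ is bounded, (i) follows.

(ii) Let $T=\kappa^2\tr\{B(W-\lambda W^2)\}-\tr(BW\Sigma W)$. Let $T_1$ be the same expression with $W_1$ in place of $W$, also inside $\kappa$. Both are bounded, and $T-T_1=o_P(1)$. We have
\[
\tr\{B(W-\lambda W^2)\}=\tr(BWSW)=\frac1m\sum_{j=1}^mZ_j^TWBWZ_j,
\]
and $T$, $\kappa$ and $W$ are symmetric functions of the $Z_j$. Expanding one factor of $T^2$ and using \eqref{eq:SM},
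\begin{align*}
\mE T^2&=\mE\Big[T\big\{(\kappa/k_1)^2\,y^TBy-\tr(BW\Sigma W)\big\}\Big]\\
&=\mE\Big[T_1\big\{y^TBy-\tr(BW_1\Sigma W_1)\big\}\Big]+o(1).
\end{align*}
To justify the second line, observe that $T(\kappa/k_1)^2-T_1$ and $T\tr(BW\Sigma W)-T_1\tr(BW_1\Sigma W_1)$ are bounded and $o_P(1)$. They thus tend to zero in $L^2$, while $y^TBy$ is bounded in $L^2$. The last expectation is zero, by conditioning on $W_1$. Therefore $\mE T^2\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}

Since $\hat\kappa=1+c_N\Theta_1$, $\kappa=1+c_N\tau$ and $c>0$, Lemma~\ref{lem:loo}(i) gives $\Theta_1=\tau+o_P(1)$. Together with \eqref{eq:G1}, this proves \eqref{eq:D1}.

Next, Lemma~\ref{lem:loo}(ii) with $B=I_N/N$ gives $\tr(W^2\Sigma)/N=\kappa^2(Q_1-\lambda Q_2)+o_P(1)$. With $B=\Sigma/N$, it then gives
\begin{equation}\label{eq:Ktrace}
\begin{aligned}
\frac1N\tr(W\Sigma W\Sigma)&=\frac{\kappa^2}{N}\tr(WSW\Sigma)+o_P(1)\\
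&=\kappa^2\big\{\tau-\lambda\kappa^2(Q_1-\lambda Q_2)\big\}+o_P(1)=\Theta_2+o_P(1).
\end{aligned}
\end{equation}
This proves \eqref{eq:K}.

Finally, $G_1-\lambda G_2=\tX^TWSW\tX/N=O_P(1)$, and $\|WSW\|_2\le1/\lambda$. Lemma~\ref{lem:loo}(i) and Lemma~\ref{lem:quad} with $A=WSW$ give
\[
\hat\kappa^2(G_1-\lambda G_2)=\frac{\kappa^2}{N}X^TWSWX+\frac{\kappa^2}{N}\tr(WSW\Sigma)\,D+o_P(1).
\]
The first term on the right is $X^TW\Sigma WX/N+o_P(1)$, by Lemma~\ref{lem:loo}(ii) with $B=Xvv^TX^T/N$ for $v=e_i$ and $v=e_i+e_j$. The second is $\Theta_2D+o_P(1)$, by \eqref{eq:Ktrace}. This proves \eqref{eq:D2}.

Theorem~\ref{thm:main} implies $\hat\beta\toP\beta$. Assumptions~\ref{a:3}, \ref{a:4} and~\ref{a:6} and the continuous mapping theorem then give $\hat\Xi\toP\Xi$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Allen, M. R. and Stott, P. A. (2003). Estimating signal amplitudes in optimal fingerprinting, Part I: Theory. \emph{Climate Dynamics} 21, 477--491.

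Allen, M. R. and Tett, S. F. B. (1999). Checking for model consistency in optimal fingerprinting. \emph{Climate Dynamics} 15, 419--434.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research} 2, 499--526.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{Journal of the American Statistical Association} 106, 1345--1360.

Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science} 13, 492--498.

El Karoui, N. and K\"osters, H. (2011). Geometric sensitivity of random matrix results: Consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.

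Fuller, W. A. (1987). \emph{Measurement Error Models}. Wiley.

Gleser, L. J. (1981). Estimation in a multivariate ``errors in variables'' regression model: Large sample results. \emph{Annals of Statistics} 9, 24--44.

Golub, G. H. and Van Loan, C. F. (1980). An analysis of the total least squares problem. \emph{SIAM Journal on Numerical Analysis} 17, 883--893.

Hansen, C., Hausman, J. and Newey, W. (2008). Estimation with many instrumental variables. \emph{Journal of Business \& Economic Statistics} 26, 398--422.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \emph{Econometrica} 70, 1781--1803.

Li, H. and Li, Y. (2025). Regularized fingerprinting with linearly optimal weight matrix in detection and attribution of climate change. arXiv:2505.04070.

Li, H. and Li, Y. (2026a). Adaptable fingerprinting with nonlinear shrinkage for climate change detection and attribution under variance heterogeneity. arXiv:2608.12496.

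Li, H. and Li, Y. (2026b). Fingerprint analysis for climate change detection and attribution under a latent factor model. arXiv:2609.13488.

Li, Y., Chen, K., Yan, J. and Zhang, X. (2023). Regularized fingerprinting in detection and attribution of climate change with weight matrix optimizing the efficiency in scaling factor estimation. \emph{Annals of Applied Statistics} 17, 225--239. arXiv:2012.04200.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.

Patil, P., Wei, Y., Rinaldo, A. and Tibshirani, R. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{Proceedings of the 24th International Conference on Artificial Intelligence and Statistics}.

Pe\v{s}ta, M. (2013). Asymptotics for weakly dependent errors-in-variables. \emph{Kybernetika} 49, 692--704.

Qiu, J., Chen, H. and Chen, S. X. (2026). Errors-in-variables regression with estimated cross-observation covariance matrix: To prewhiten or not? arXiv:2601.01351.

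Ribes, A., Aza\"is, J.-M. and Planton, S. (2009). Adaptation of the optimal fingerprint method for climate change detection using a well-conditioned covariance matrix estimate. \emph{Climate Dynamics} 33, 707--722.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. \emph{Biometrika} 74, 703--716.

Tsaregorodtsev, Ya. V. (2016). Asymptotic normality of element-wise weighted total least squares estimator in a multivariate errors-in-variables model. \emph{Theory of Stochastic Processes} 21(2), 96--105.

\endgroup
\end{document}
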